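# Uncomputable Large-Population Limits in Decentralized Partially Observable Mean Field Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized partially observable mean field control (Dec-POMFC) replaces a swarm of $N$ agents by a deterministic limit. Cui et al. (2024) proved that solving the limit is near-optimal among policies with a fixed Lipschitz constant. We determine how far this restriction can be relaxed, and what lies beyond it. The guarantee extends to growing Lipschitz constants exactly when they grow as $N^{o(1)}$. Our main result shows that past this threshold, no computable limit model can replace Dec-POMFC. We construct Lipschitz swarms with finitely many states, five actions, decoupled dynamics and three time steps, whose mean field value is zero while their optimal $N$-agent value follows any prescribed, slowly varying computable sequence in $[0,1]$. The possible large-population limits in $[0,1]$ are therefore exactly the limit-computable numbers, and the limit need not exist. Deciding whether the mean field value is the correct limit is $\Pi^0_3$-complete, which is strictly harder than the halting problem. The construction uses the swarm's own $N^{-1/2}$ fluctuations to test an arithmetic proof that is encoded in the shared policy.

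## 1 Introduction

Mean field control (MFC) rests on the expectation that a cooperative problem becomes simpler as its population grows. Finite-horizon decentralized partially observable Markov decision processes (Dec-POMDPs) are NEXP-complete (Bernstein et al., 2002). For permutation-invariant agents, Cui et al. (2024) pass to the Dec-POMFC limit and reduce it to a single-agent problem. They show that its solutions are near-optimal among shared, memoryless, equi-Lipschitz policies. We ask whether this limit, or any other, describes the actual optimum of a large swarm.

**Finite swarms & sensitive policies.** A distinctive feature of Dec-POMFC is that observations may depend on the mean field, as when an agent senses its heading relative to the flock. Such an observation can be uninformative in the limit and yet informative at every finite $N$. A Lipschitz bound prevents policies from using this information. Cui et al. (2024) dispense with the bound if (i) observations depend only on the agent's own state and (ii) the state space is finite. Some gap is to be expected otherwise, since optimal costs are discontinuous under weak convergence of observation channels (Yüksel & Linder, 2012). One might still hope to close it by a refined limit that retains the fluctuations. We show that no computable refinement can do so.

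**Limit theory for large teams.** Optimal values are known to converge under full observation (Bäuerle, 2023; Motte & Pham, 2023), under mean field sharing (Sanjari et al., 2024), and for exchangeable teams that admit a change of measure (Sanjari et al., 2023). Recently, Bayraktar & Kara (2026) obtained the rate $N^{-1/2}$ over all decentralized policies, for a common hidden state seen through channels that are Lipschitz in total variation. Karabulut & Braun (2026) treat symmetric Dec-POMDPs with a fixed horizon and fixed finite observation sets, at a cost polynomial in $N$. None of these results covers unrestricted policies under general Wasserstein-Lipschitz observations of the mean field.

**Undecidability in control and in large systems.** Classical undecidability results for planning use an unbounded horizon (Madani et al., 2003). The closest analogues of our result concern lattice models, whose limits can be non-convergent or undecidable (Chazottes & Hochman, 2010; Cubitt et al., 2015) and have been characterized in terms of computability (Gayral et al., 2023). Those constructions use the lattice as the tape of a Turing machine. Our agents have no geometry and act only three times. We instead combine Diophantine representations (Matiyasevich, 1993) with ideas from linearity testing (Blum et al., 1993; Ergün et al., 2001). To our knowledge, no comparable result was known for mean field teams.

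**Our contribution.** We (i) identify $N^{o(1)}$ as the exact range of Lipschitz constants for the Dec-POMFC guarantee; (ii) prove that beyond this range the optimal value can follow an arbitrary slowly varying computable sequence; (iii) characterize the possible large-population limits; and (iv) determine the exact degree of undecidability of the validity of the mean field approximation. Item (i) is elementary, and the main result is (ii). Its lower bound uses only shared memoryless policies, while its upper bound holds for all agent-specific, history-dependent policies.

## 2 Dec-POMFC Beyond a Fixed Lipschitz Constant

This section defines a small subclass of the models of Cui et al. (2024) and states our results for it. Section 3 gives the construction. Proofs are in Appendices A–G.

### 2.1 Tame MFC-type Dec-POMDPs

Let $\mathcal X$ and $\mathcal U$ be finite, and let $\mathcal Y$ be a compact subset of a Euclidean space with the maximum norm. Agents $i\in[N]$ start independently from $\mu_0$ and have the empirical mean field $\mu^N_t=\frac1N\sum_i\delta_{x^i_t}$. For $t=0,\dots,\tau-1$,
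$$
y^i_t=o_t(x^i_t,\mu^N_t),\qquad u^i_t\sim\pi_t(\cdot\mid y^i_t),\qquad x^i_{t+1}\sim P_t(\cdot\mid x^i_t,u^i_t).
$$
The objective is $J^N(\pi)=\mathbb E[r(\mu^N_\tau)]$. The **Dec-POMFC** limit has the objective $J(\pi)=r(\mu_\tau)$, where
$$
\mu_{t+1}=T_t(\mu_t):=\sum_{x,u}\mu_t(x)\,\pi_t(u\mid o_t(x,\mu_t))\,P_t(\cdot\mid x,u).
$$

We call the model **tame** if $\mu_0$ and $P_t$ are rational, and $o_t$ and $r$ are Lipschitz and semialgebraic over $\mathbb Q$. The last condition means that their graphs are finite Boolean combinations of polynomial inequalities with rational coefficients. A tame model thus has a finite description, and no uncomputable object can be hidden in its data.

Tame models fit the discounted, time-homogeneous Lipschitz setting of Cui et al. (2024). To see this, add to the state a clock that stops at $\tau+1$, and multiply the reward by $\gamma^{-\tau}\mu(\text{clock}=\tau)$.

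Let $\Pi_L$ contain the shared memoryless policies for which each $y\mapsto\pi_t(\cdot\mid y)$ is $L$-Lipschitz in total variation. We compare three values:

- $V$ is the supremum of $J$ over all shared memoryless policies.
- $V^N_L$ is the supremum of $J^N$ over $\Pi_L$.
- $V^N$ is the Dec-POMDP optimum, where each agent may use its own rule and its whole history.

For fixed $N$, only finitely many observations can occur. Randomized policies are therefore mixtures of finitely many deterministic ones, and a deterministic joint policy attains $V^N\ge V^N_L$.

**Proposition 1.** *For tame models, $V$ and $V^N$ are real algebraic numbers that can be computed exactly from the model and $N$. Moreover, $V=\sup_L\sup_{\pi\in\Pi_L}J(\pi)$.*

### 2.2 Range of validity of the limit

Tracking constants in the argument of Cui et al. (2024, Theorem 1) gives the following bound.

**Proposition 2.** *For each tame model there is a constant $C$ such that $\sup_{\pi\in\Pi_L}|J^N(\pi)-J(\pi)|\le CL^\tau/\sqrt N$ for all $L\ge1$. Hence $V^N_{L_N}\to V$ whenever $L_N\to\infty$ and $L_N=o(N^{1/(2\tau)})$.*

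The exponent is sharp already for a two-heading version of their Kuramoto benchmark. Each agent has a uniformly random heading $x\in\{\pm1\}$, which it may keep or flip. It observes $xS(\mu)$, where $S(\mu)$ is the mean heading. The reward is $|S(\mu)|$.

**Proposition 3.** *In the two-heading model $V=0$, but $V^N_{L_N}\to1$ whenever $L_N/N^{1/(2\tau)}\to\infty$.*

### 2.3 Universality of the large-population value

In the two-heading model the true limit is easy to describe. Our main theorem shows that this is not so in general.

**Theorem 1.** *Fix $\tau\ge3$ and a rational $\beta>1/(2\tau-4)$. Let $(q_n)_{n\ge0}$ be a computable sequence of rationals in $[0,1]$ with $q_{n+1}-q_n\to0$. There are a tame model with horizon $\tau$, five actions and rewards in $[-3,1]$, and a nondecreasing surjection $\nu\colon\mathbb Z_{>0}\to\mathbb Z_{\ge0}$, with the following properties.*

*(a) $V=0$, and every optimal Dec-POMFC policy has $J^N(\pi)=0$ for all $N$.*

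*(b) As $N\to\infty$,*
$$
V^N=q_{\nu(N)}+o(1)\qquad\text{and}\qquad V^N_{N^\beta}=q_{\nu(N)}+o(1).
$$

*The model is computable from $\tau$, $\beta$ and a program for $(q_n)$. Its number of states is an absolute constant.*

Part (b) also covers every policy class between the two that it names. Any $\beta>0$ is allowed once the horizon is long enough, so the guarantee of Cui et al. (2024, Corollary 1) has the following exact range.

**Corollary 1.** *Let $L_N\ge1$. Policies that maximize $J$ over $\Pi_{L_N}$ are $o(1)$-optimal for $J^N$ over $\Pi_{L_N}$ in every tame model if and only if $L_N=N^{o(1)}$.*

A real number is **limit-computable** if it is the limit of a computable sequence of rationals, with no requirement on the speed. An example is the uncomputable number whose binary digits list the halting set. By Proposition 1, $\lim_N V^N$ is limit-computable whenever it exists. There is no further restriction.

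**Corollary 2.** *For tame models with horizon three:*

*(a) A number in $[0,1]$ equals $\lim_N V^N$ for some model if and only if it is limit-computable. The model can be chosen with $V=0$.*

*(b) There is a model for which every point of $[0,1]$ is a limit point of $(V^N)$.*

*(c) Deciding whether $V^N\to V$ is $\Pi^0_3$-complete. In particular, it is undecidable even with an oracle for the halting problem.*

*(d) There is a model for which $V^N\to V$, but with no computable rate of convergence.*

**Both conditions for unrestricted policies are needed.** Tame models satisfy condition (ii) of the introduction and violate only (i). We can instead violate only (ii). Enlarge the state to $(x,y)\in\mathcal X\times\mathcal Y$ and split each step in two. In the first half, agents observe nothing and the transition writes $o_t(x,\mu)$ into $y$. In the second half, agents observe $y$ and act. The new model is Lipschitz, its observations depend only on the agent's own state, and all three values are unchanged.

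## 3 A Swarm That Verifies Arithmetic

The swarm announces a payoff $b$, together with real numbers that are meant to prove $b\le q_{\nu(N)}+o(1)$. If the proof is accepted, some agents receive a faint signal that lets them collect $b$. Semialgebraic conditions cannot express that an arbitrarily large real number is an integer. We therefore use the policy itself as a table of an exponential function, and test this table at points supplied by the fluctuations. The test certifies relations $e^\zeta\approx\omega$, which yield both integers and iterated logarithms of $N$.

**Diophantine encoding.** We use the following bounded form of the Davis–Putnam–Robinson–Matiyasevich theorem (Adleman & Manders, 1975). It also follows from provability of that theorem in $I\Delta_0+\exp$ (Gaifman & Dimitracopoulos, 1982) by the bounding argument of Parikh (1971). Superscripts in parentheses denote iteration.

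> For every polynomial-time decidable relation $\mathcal R$ on tuples of positive integers, there are an integer polynomial $D$ and an integer $h_0\ge 0$ with this property. $\mathcal R(\mathbf x)$ holds if and only if $D(\mathbf x,\mathbf y)=0$ for some tuple $\mathbf y$ of positive integers, and in that case $\mathbf y$ can be chosen with entries at most $\exp^{(h_0)}(\max\mathbf x)$.

We may assume $q_0=0$. Let program number $e$ print $q_1,q_2,\dots$, completing at most one term per step. Let $\log^*k$ be the number of applications of $\log_2$ needed to bring $k$ to at most $1$. Define $\nu(k)$ as the number of terms completed within $\lfloor\sqrt{\log^*k}\rfloor$ steps. This is a nondecreasing surjection.

The relation $a\le kq_{\nu(k)}+1$ on triples $(e,k,a)$ is decidable in polynomial time, reading malformed outputs of arbitrary programs as zero. Take $D$ and $h_0$ for this relation, substitute our $e$, and write the remaining variables as $z=(z_1,\dots,z_p)=(k,a,\mathbf y)$. Put $h=h_0+2$. Both $p$ and $h$ are absolute constants.

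If $\log_2^{(h+1)}N\le k\le N$, then $\log^*k$ and $\log^*N$ differ by at most $h+1$. For large $N$ this gives $|\nu(k)-\nu(N)|\le1$. Therefore
$$
q_{\nu(k)}=q_{\nu(N)}+o(1)\quad\text{uniformly over }\ \log_2^{(h+1)}N\le k\le N. \tag{1}
$$

**Announcements and tests.** The swarm will announce real numbers $b,\kappa,z_1,\dots,z_p,w_0,\dots,w_h$. There is one *test* $c$ for each of the following pairs $(\zeta_c,\omega_c)$:
$$
(\mathrm i\kappa,\,1),\qquad(\mathrm i\kappa z_l,\,1)\ \ (1\le l\le p),\qquad(w_l,\,w_{l-1})\ \ (1\le l\le h). \tag{2}
$$
For $6<\kappa<7$, the relations $e^{\zeta_c}=\omega_c$ say that $\kappa=2\pi$, that each $z_l$ is an integer, and that $w_l=\ln w_{l-1}$.

Put $K=10^5$, and fix a positive integer $d$ with
$$
\frac{2K+24}{d}<\min\Big(\beta,\frac12\Big),\qquad\frac{15}{d}<\beta(\tau-2)-\frac12. \tag{3}
$$

**States and statistics.** The actions are $\mathcal U=\{0,\pm1,\pm\mathrm i\}$. A state consists of a role, an index $j\in\{0,\dots,5\}$ and a register $v\in\mathcal U$. The roles are:

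- one *announcer* role for each announced number;
- one *spin* role;
- for each of $10^{10}$ *panels*, four *coin* roles $A,B,G,H$, and one *prover* role for each test.

Let $g$ be the number of roles. Initially the role and index are uniform, $v$ is uniform on $\{\pm1\}$, and the three are independent. Roles and indices never change.

For an announced number $x$, put $a_x=g\,\mu(\text{role }x,\ v=1)$. Its value is $x=1/a_x$, except that $b=\min(1,a_b)$. In each panel, put
$$
\bar A=\sum_v\operatorname{Re}(v)\,\mu(\text{role }A,\ v),\qquad\bar W_{c,j}=\sum_v v\,\mu(\text{prover of }c,\ \text{index }j,\ v).
$$
Define $\bar B,\bar G,\bar H$ in the same way as $\bar A$, and define $S$ likewise for the spin role. The six *queries* of a panel are
$$
(\bar Q_0,\dots,\bar Q_5)=(0,\ \bar A,\ \bar B,\ \bar A+\bar B,\ \bar A+\bar G,\ \bar A+\bar H).
$$
Let the real vector $\sigma(\mu)$ collect all $a_x$ and, for all panels, $\bar A,\bar B,\bar G,\bar H$ and the real and imaginary parts of the $\bar W_{c,j}$. It is linear in $\mu$ and does not involve the spins.

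**The accepting set.** Write $s=w_0$ and $\eta=s^{-12}$. Let $\mathcal A$ be the set of vectors $\sigma$ that satisfy (A1), and satisfy (A2) and (A3) in every panel.

**(A1)** We have $a_x>0$ for $x\ne b$, $6<\kappa<7$, and $|\zeta_c|<s$ for all $c$. Every real vector $z'$ with $\|z'-z\|_\infty\le1/s$ has positive entries and satisfies
$$
|D(z')|<1,\qquad z_1'>w_h,\qquad bz_1'<z_2'.
$$

**(A2)** We have $s^{-d}<|\bar G|<s^{-10}$ and $s^{-9}|\bar G|<|\bar H|<s^{-7}|\bar G|$.

**(A3)** Either $|\bar A|+|\bar B|>K|\bar G|$, or the following holds for every test, whose subscript $c$ we suppress. All six answers satisfy $|\bar W_j|>s^{13}|\bar G|$, and
$$
\left|\frac{\bar W_0\bar W_3}{\bar W_1\bar W_2}-1\right|<\eta,\qquad
\left|\frac{\bar W_4}{\omega\bar W_1}-1\right|<\eta,\qquad
\left|\frac{\bar W_5}{\bar W_1}-1-\zeta\frac{\bar H}{\bar G}\right|<\eta. \tag{4}
$$

The intended answers are proportional to $\exp(\zeta\bar Q_j/\bar G)$. The three inequalities in (4) check the functional equation, the growth over a step of length $\bar G$, and the derivative.

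Define the *margin* $\rho(\mu)$ as the distance, in the maximum norm, from $\sigma(\mu)$ to the complement of $\mathcal A$. It is Lipschitz, and it is semialgebraic over $\mathbb Q$ by quantifier elimination (Tarski, 1951). Since $\bar G=0$ violates (A2), we have $0\le\rho\le1$.

**Observations, dynamics and reward.** Let $\mathcal Y=[g]\times[-1,1]^2$. An agent always observes its role. The other two coordinates are zero, and registers stay unchanged, except as listed below. A *lazy coin* takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, independently across agents.

| Time | Additional observation | Register update |
|---|---|---|
| $0$ | none | announcers: $v\leftarrow\lvert u\rvert$; roles $A,B,G$: $v\leftarrow$ lazy coin; role $H$: $v\leftarrow\lvert u\rvert\cdot$ lazy coin |
| $1$ | provers with index $j$: $(\bar G,\bar Q_j)$ of their panel | provers: $v\leftarrow u$ |
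| $2$ | spins: $\operatorname{Re}(v)\rho(\mu)$ | spins: $v\leftarrow-v$ if $u=-1$ |
| $3,\dots,\tau-1$ | spins: $\operatorname{Re}(v)S(\mu)$ | spins: $v\leftarrow-v$ if $u=-1$ |

Provers do not observe their index, so one table must answer all six queries. Finally, let $m(\mu)$ be $gS(\mu)$ clipped to $[-1,1]$, and set
$$
r(\mu)=b\,(2m-1).
$$
This defines a tame model. Theorem 1 rests on two properties of it.

**Proposition 4 (soundness).** *Fix a deterministic joint policy, and condition on an assignment of roles in which each role has between $N/(2g)$ and $2N/g$ agents. This determines the announcements. If $\rho(\mu^N_2)>0$ with conditional probability greater than $1/2$, then $b\le q_{\nu(N)}+o(1)$, uniformly over policies and such assignments.*

**Proposition 5 (completeness).** *For large $N$ there are shared $N^\beta$-Lipschitz rules for times $0$ and $1$ under which, with probability tending to one, $b=q_{\nu(N)}+o(1)$ and $\rho(\mu^N_2)\ge N^{-1/2-15/d}$.*

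## 4 Conclusion and Discussion

For tame models, the mean field value and every $N$-agent value can be computed exactly. With Lipschitz constants that tend to infinity as $N^{o(1)}$, the finite-population values converge to the mean field value. With any polynomial growth, their limit can be uncomputable or fail to exist. A restriction such as that of Cui et al. (2024) is therefore needed for any computable limit theory of their model class.

The construction is a worst case. Its state space is very large and $\nu$ grows very slowly, so it makes no prediction for swarms of practical size. It also needs precise sensors, because additive observation noise with a fixed smooth density makes all shared memoryless policies effectively equi-Lipschitz. We leave open whether universality holds for $1/(2\tau)<\beta\le1/(2\tau-4)$, and whether it holds when all observations are linear in the mean field.

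## A Computability and Propagation of Chaos

*Proof of Proposition 1.* For fixed $N$, the finitely many possible observations and rewards are algebraic, and they can be computed and compared exactly. Maximizing over the finitely many deterministic joint policies gives $V^N$.

For $V$, introduce variables $\pi_{t,x}\in\mathcal P(\mathcal U)$ for the action law in state $x$ at time $t$. They determine each $\mu_t$ polynomially. If they come from a policy, then
$$
o_t(x,\mu_t)=o_t(x',\mu_t)\ \Longrightarrow\ \pi_{t,x}=\pi_{t,x'}.
$$
Conversely, under this condition they define a policy on finitely many observations. Disjoint tent functions extend it to a Lipschitz policy on $\mathcal Y$, which proves the last claim. It also shows that $V$ is first-order definable over the real field with rational parameters, so quantifier elimination computes it. ∎

*Proof of Proposition 2.* Let each $o_t(x,\cdot)$ be $L_o$-Lipschitz for $\|\cdot\|_1$. For $\pi\in\Pi_L$, the map $T_t$ is then $(1+2LL_o)$-Lipschitz. Given the current states, agents move independently and $\mu^N_{t+1}$ has mean $T_t(\mu^N_t)$. Its coordinate variances sum to at most $1/N$. Hence $e_t=\mathbb E\|\mu^N_t-\mu_t\|_1$ satisfies
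$$
e_0\le\sqrt{|\mathcal X|/N},\qquad e_{t+1}\le(1+2LL_o)e_t+\sqrt{|\mathcal X|/N}.
$$
The bound follows since $r$ is Lipschitz. The convergence follows from the last claim of Proposition 1. ∎

## B Amplification of Weak Signals

We write w.h.p. for "with probability tending to one as $N\to\infty$". Under the **flip rule**, a spin that observes $y$ flips with probability $\min(1,L\max(-y,0))$. This rule is $L$-Lipschitz.

**Lemma 1.** *Fix $\ell\ge1$ and $M_0>0$. Let a fraction $M\ge M_0$ of the $N$ agents carry spins $v=\pm1$, and let $S_t$ be their sum divided by $N$. In rounds $t=0,\dots,\ell-1$ they observe $vd_t$ and use the flip rule, where $d_0\ge\delta>0$ and $d_t=S_t$ for $t\ge1$. Suppose that $S_0\ge-M_0L\delta/4$, and that $L$, $NL\delta$ and $L^\ell\delta$ tend to infinity. Then w.h.p. all spins are positive after $\ell$ rounds.*

*Proof.* Suppose $d_t\ge\delta$ and $S_t\ge-M_0L\delta/4$. If $Ld_t\ge1$, all spins become positive and stay positive. Otherwise $S_{t+1}$ has conditional mean
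$$
MLd_t+(1-Ld_t)S_t\ge\tfrac34M_0Ld_t
$$
and conditional variance at most $4Ld_t/N$. By Chebyshev's inequality, $S_{t+1}\ge M_0Ld_t/2\ge\delta$, except with probability at most $64/(M_0^2NL\delta)\to0$. We can therefore iterate. If the first case never occurred, we would obtain $S_\ell\ge(M_0L/2)^\ell\delta>1$, which is impossible. ∎

*Proof of Proposition 3.* In the limit, both headings have equal mass and observe zero. They act alike, so $S$ stays zero and $V=0$.

For finite $N$, put $\delta=N^{-1/2}/\min\{\ln N,(L_N^\tau/\sqrt N)^{1/2}\}$. By the central limit theorem, $|S_0|\ge\delta$ w.h.p., and by symmetry we may assume $S_0>0$. Apply Lemma 1 with $M_0=1$, $d_0=S_0$ and $\ell=\tau$. ∎

## C Approximate Linearity on an Interval

Let $\|x\|$ be the distance from $x\in\mathbb C$ to $2\pi\mathrm i\mathbb Z$. This is a subadditive function on $\mathbb C/2\pi\mathrm i\mathbb Z$, the group in which we take logarithms. The next lemma adapts the self-correction argument of Blum et al. (1993) and the doubling argument of Hyers (1941).

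**Lemma 2.** *Let $R\ge1$ be an integer and $0<\varepsilon<1/4$. Let $A$ be an integer random variable with $d_{\rm TV}(A+t,A)\le1/100$ for all integers $|t|\le2R$, and let $f\colon\mathbb Z\to\mathbb C/2\pi\mathrm i\mathbb Z$. Call $t$ good if there is $\chi_0(t)$ with*
$$
\mathbb P\big(\|f(A+t)-f(A)-\chi_0(t)\|>\varepsilon\big)\le1/100.
$$
*If at least $9/10$ of the integers in $[-2R,2R]$ are good, then there is $\theta\in\mathbb C$ with*
$$
\mathbb P\big(\|f(A+t)-f(A)-\theta t\|>26\varepsilon\big)\le3/100\qquad\text{for all integers }|t|\le R.
$$

*Proof.* **(i) Correction.** Let $|t|\le R$. At least $3R+1$ pairs $(t',t'')$ in $[-2R,2R]$ have $t'-t''=t$. At most $2(4R+1)/10$ of them contain a point that is not good. Choose a good pair and put $\chi(t)=\chi_0(t')-\chi_0(t'')$, so that $\chi(0)=0$. Using the estimates for $t'$ and $t''$ at the base point $A-t''$ gives
$$
\mathbb P\big(\|f(A+t)-f(A)-\chi(t)\|>2\varepsilon\big)\le3/100. \tag{5}
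$$
Now let $t,t',t+t'\in[-R,R]$. Use (5) for $t$ and $t+t'$ at the base point $A$, and for $t'$ at $A+t$. The failure probabilities sum to at most $1/10$. Thus all three estimates hold at some common outcome, and
$$
\|\chi(t+t')-\chi(t)-\chi(t')\|\le6\varepsilon. \tag{6}
$$

**(ii) Lifting.** Fix a representative $\theta_0\in\mathbb C$ of $\chi(1)$. By (6), we can choose representatives $\Gamma(t)\in\mathbb C$ of $\chi(t)$ with $\Gamma(0)=0$ and $|\Gamma(t+1)-\Gamma(t)-\theta_0|\le6\varepsilon$.

Consider the defect $\Gamma(t+t')-\Gamma(t)-\Gamma(t')$. It vanishes at $t'=0$, changes by at most $12\varepsilon$ when $t'$ changes by one, and always lies within $6\varepsilon$ of $2\pi\mathrm i\mathbb Z$. Since $24\varepsilon<2\pi$, induction on $|t'|$ shows that its modulus is at most $6\varepsilon$.

**(iii) Linearity.** Put $\theta=\Gamma(R)/R$ and $E(t)=\Gamma(t)-\theta t$, so that $E(0)=E(R)=0$. Let $|E|$ attain its maximum $M$ over $[0,R]$ at $t$. If $2t\le R$, then $M\ge|E(2t)|\ge2M-6\varepsilon$. Otherwise $|E(R-t)|\ge M-6\varepsilon$, and so $M\ge|E(2R-2t)|\ge2M-18\varepsilon$. In both cases $M\le18\varepsilon$. Since $|E(t)+E(-t)|\le6\varepsilon$, we get $|E|\le24\varepsilon$ on $[-R,R]$. Combining this with (5) proves the lemma. ∎

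A sum $Z_\ell$ of $\ell\ge1$ lazy coins is distributed as $\mathrm{Bin}(2\ell,\frac12)-\ell$. It has variance $\ell/2$, and its law is unimodal with largest mass at most $\ell^{-1/2}$. Hence, for integers $t$,
$$
d_{\rm TV}(Z_\ell+t,Z_\ell)\le|t|/\sqrt\ell. \tag{7}
$$

**Lemma 3.** *Let $H$ be a sum of $\ell\ge0$ lazy coins, and let $\varphi\in\mathbb C$, $x\ge4$ and $0<\varepsilon<1/2$. If $\mathbb P(\|\varphi H\|\le\varepsilon,\ |H|>x)\ge3/4$, then $\|\varphi\|\le16\varepsilon/x$.*

*Proof.* Chebyshev's inequality gives $\sqrt\ell\ge x$. Put $t_0=\lfloor x/4\rfloor\ge x/8$, and let $1\le t\le t_0$ be an integer. By (7), $\|\varphi(H+t)\|\le\varepsilon$ has probability at least $1/2$. This event therefore meets $\{\|\varphi H\|\le\varepsilon\}$, which gives $\|\varphi t\|\le2\varepsilon$.

After subtracting an element of $2\pi\mathrm i\mathbb Z$, we may assume $|\varphi|=\|\varphi\|\le2\varepsilon$. If $|\varphi t|\le2\varepsilon$ and $t<t_0$, then $|\varphi(t+1)|\le4\varepsilon<\pi$, so $|\varphi(t+1)|=\|\varphi(t+1)\|\le2\varepsilon$. By induction, $|\varphi|\le2\varepsilon/t_0$. ∎

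## D Soundness

*Proof of Proposition 4.* Throughout, $N$ exceeds a threshold that depends only on the model. Write $n=N/g$, and drop bars to denote counts, as in $A=N\bar A$.

At time $0$ agents observe only their roles. The roles therefore determine the announcements and the number of agents that toss coins for $H$. In each panel, $A,B,G,H$ are independent sums of lazy coins, and the provers' indices are uniform and independent of the coins and of each other. Different panels are independent.

Since $\sigma(\mu^N_2)\in\mathcal A$ has probability greater than $1/2$, condition (A1) holds. Moreover, some panel fails (A2) or (A3) with probability at most $10^{-10}$, because $(1-10^{-10})^{10^{10}}<1/2$. We work in this panel.

**(i) Fixing the scale.** Put $R=\lfloor\sqrt n/300\rfloor$. For integers $|t|\le2R$, estimate (7) and the local central limit theorem give
$$
d_{\rm TV}(A+t,A)\le\frac1{100},\qquad\mathbb P(B=t)\ge\frac1{3\sqrt n},\qquad\mathbb P(G=t)\ge\frac1{3\sqrt n}.
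$$
In particular $\mathbb P(R/2\le G\le R)\ge1/2000$. So there is a value of $G$ in this range given which the panel fails with probability at most $2\cdot10^{-7}$. We condition on that value from now on.

By (A2), $s^{10}<N/G<s^d$. Since $G$ is of order $\sqrt N$ and $G\le\sqrt N$,
$$
N^{1/(2d)}<s\le N\qquad\text{and}\qquad s^{-9}G\to\infty. \tag{8}
$$

**(ii) The policy as a table.** Fix a test $(\zeta,\omega)$. Let $u^i(x)$ be the action of its prover $i$ upon observing $(G/N,x/N)$, taken to be zero for impossible observations. For $x\in\mathbb Z$, define
$$
F(x)=\tfrac16\sum_iu^i(x),\qquad f(x)=\log F(x),
$$
with $f(x)=0$ if $F(x)=0$. Given the coins, $W_j$ is a sum of independent terms with mean $F(Q_j)$ and variance at most $2n$. Hence $|W_j-F(Q_j)|\le sG$ for all $j$, except with conditional probability $O(s^{-2})$.

Let $\mathcal E$ be the event that these six bounds hold, the panel passes, and $|A|+|B|\le KG$. By Chebyshev's inequality, the last condition fails with probability less than $10^{-3}$. This is also true given $B=t$, for any $|t|\le2R$. In particular, $\mathbb P(\mathcal E)\ge0.99$.

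On $\mathcal E$ we have $|W_j|>s^{13}G$. Therefore $|F(Q_j)/W_j-1|\le\eta$, and $\|f(Q_j)-\log W_j\|\le2\eta$. Also $|\zeta H/G|<s^{-6}=\sqrt\eta$ by (A1) and (A2). Take logarithms in (4), using $|\log(1+x)-x|\le|x|^2$ for $|x|\le1/2$. On $\mathcal E$ this gives
$$
\|f(A+B)-f(A)-(f(B)-f(0))\|\le10\eta, \tag{9}
$$
$$
\|f(A+G)-f(A)-\log\omega\|\le10\eta, \tag{10}
$$
$$
\|f(A+H)-f(A)-\zeta H/G\|\le10\eta. \tag{11}
$$

**(iii) The table is exponential.** Consider the integers $t\in[-2R,2R]$ such that, given $B=t$, the panel fails with probability greater than $1/200$. Their number is at most
$$
200\cdot3\sqrt n\cdot2\cdot10^{-7}<(4R+1)/10.
$$
For every other $t$ in the interval, $\mathbb P(\mathcal E\mid B=t)\ge0.99$. Since $A$ is independent of $B$, (9) shows that such $t$ is good in the sense of Lemma 2, with $\varepsilon=10\eta$. We obtain $\theta\in\mathbb C$ with
$$
\mathbb P\big(\|f(A+t)-f(A)-\theta t\|>260\eta\big)\le0.03\qquad\text{for }|t|\le R. \tag{12}
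$$
Taking $t=G$ and using (10) gives $\|\theta G-\log\omega\|\le270\eta$.

Next, $H$ is independent of $A$, and on $\mathcal E$ we have $s^{-9}G<|H|\le R$. By (11) and (12), with probability at least $0.96$,
$$
\|(\theta-\zeta/G)H\|\le270\eta\qquad\text{and}\qquad|H|>s^{-9}G.
$$
Lemma 3 applies by (8). As $G$ is an integer, it gives $\|\theta G-\zeta\|\le G\|\theta-\zeta/G\|\le4320s^{-3}$. Thus every test satisfies
$$
\|\zeta_c-\log\omega_c\|\le5000s^{-3}. \tag{13}
$$

**(iv) Decoding.** Apply (13) to the pairs in (2). Since $6<\kappa<7$, the first pair gives $|\kappa-2\pi|\le5000s^{-3}$. Since $z_l<s$, the next $p$ pairs put each $z_l$ within $O(s^{-2})$ of an integer, and hence within $1/s$ of it.

Let $z'=(k,a,\mathbf y)$ be the resulting integer vector. By (A1), its entries are positive and $D(z')=0$. Using (A1) and the definition of $D$,
$$
b<a/k\le q_{\nu(k)}+1/k.
$$
The last $h$ pairs give $w_l\ge\ln w_{l-1}-1$. With (8), this yields $k>w_h\ge\log_2^{(h+1)}N$. Also $k\le z_1+1\le s\le N$. Equation (1) now gives $b\le q_{\nu(N)}+o(1)$. ∎

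## E Completeness

*Proof of Proposition 5.* **(i) Announcements.** Put $s_*=N^{1/d}$, and choose the targets
$$
\kappa^*=2\pi,\qquad w_l^*=\ln^{(l)}s_*,\qquad k=\lceil w_h^*\rceil+1,\qquad a=\lfloor kq_{\nu(k)}\rfloor+1,\qquad b^*=\frac{a-1}{k}.
$$
By (1), $b^*=q_{\nu(N)}+o(1)$. For large $N$ we have $\max(e,k,a)\le\ln^{(h_0+1)}N$. So $D$ has a positive integer zero $z^*=(k,a,\mathbf y)$ with all entries at most $\ln N$. The corresponding pairs (2) satisfy
$$
e^{\zeta_c^*}=\omega_c^*,\qquad|\zeta_c^*|\le7\ln N,\qquad|\operatorname{Re}\zeta_c^*|\le\ln s_*.
$$

At time $0$, announcers of $x\ne b$ play $1$ with probability $1/x^*$. Announcers of $b$ play $1$ with probability $b^*$, and agents of role $H$ play $1$ with probability $s_*^{-16}$. Otherwise agents play $0$. This rule depends only on the role, so it is $1$-Lipschitz.

**(ii) Answers.** On the set $\Omega=\{(x,y)\in[-1,1]^2:|x|\ge N^{-1/2}/\ln N,\ |y|\le(K+2)|x|\}$, define
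$$
\psi_c(x,y)=s_*^{K+20}N^{-1/2}\exp(\zeta_c^*y/x).
$$
Then
$$
s_*^{18}N^{-1/2}\le|\psi_c|\le s_*^{2K+22}N^{-1/2}=o(1). \tag{14}
$$
The partial derivatives of $\psi_c$ are $O(s_*^{2K+22}\ln^2N)$. The set $\Omega$ has two convex components, at distance at least $2N^{-1/2}/\ln N$. Together with (14), this shows that $\psi_c$ is $s_*^{2K+23}$-Lipschitz on $\Omega$ for large $N$.

Extend its real and imaginary parts to $[-1,1]^2$ with the same constant, and clip them to $[-\frac12,\frac12]$. Let provers of $c$ play $\pm1$ with probabilities $\max(\pm\operatorname{Re}\psi_c,0)$, play $\pm\mathrm i$ with probabilities $\max(\pm\operatorname{Im}\psi_c,0)$, and otherwise play $0$. Their mean action is $\psi_c$. All other roles play $0$. By (3), this rule is $N^\beta$-Lipschitz for large $N$.

**(iii) Typical outcomes.** By Chebyshev's inequality and the central limit theorem, the following hold w.h.p., simultaneously in all panels:

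- Each $a_x$ is within $N^{-1/3}$ of its mean, and each role has at least $N/(2g)$ agents.
- Both $\sqrt N|\bar G|$ and $s_*^8\sqrt N|\bar H|$ lie in $[1/\ln N,\ \ln N]$.
- If $n_c$ is the number of provers of $c$, then $|\bar W_{c,j}-\frac{n_c}{6N}\psi_c(\bar G,\bar Q_j)|\le N^{-1/2}\ln N$ for all $j$.

For $H$, we use that it is a sum of independent, bounded, centered terms with total variance $Ns_*^{-16}/(2g)\to\infty$.

**(iv) The margin.** Fix such an outcome. Let $\sigma'$ be any vector within $\delta=s_*^{-15}N^{-1/2}$ of $\sigma(\mu^N_2)$. It suffices to show that $\sigma'\in\mathcal A$.

The announcements read from $\sigma'$ differ from their targets by $O(s_*^2N^{-1/3})=O(s_*^{-30})$. In particular $s\sim s_*$ and $\eta\sim s_*^{-12}$. Every $z'$ in (A1) is within $2/s_*$ of $z^*$. Hence its entries are positive, $|D(z')|\le(\ln N)^{O(1)}/s_*<1$, and $z_1'>w_h$. Also $bz_1'=a-1+o(1)<z_2'$. The bounds on $\kappa$ and $\zeta_c$ are immediate, so (A1) holds.

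Passing to $\sigma'$ changes $\bar G$ and $\bar H$ by factors $1+o(1)$. Condition (A2) therefore follows from (iii) and $s^{-d}\sim1/N$.

For (A3), suppose first that the actual coins satisfy $|\bar A|+|\bar B|>(K+1)|\bar G|$. Then $\sigma'$ satisfies the first alternative of (A3).

Otherwise, all six observations lie in $\Omega$. By (14) and (iii), the answers in $\sigma'$ equal
$$
\frac{n_c}{6N}\,\psi_c(\bar G,\bar Q_j)\,(1+o(\eta)),
$$
and they exceed the required amplitude. The definition of $\psi_c$ shows that the first two expressions in (4) are $o(\eta)$.

For the third, put $\xi=\zeta_c^*\bar H/\bar G=O(s_*^{-8}\ln^3N)$. The ratio of answers is $e^\xi(1+o(\eta))=1+\xi+o(\eta)$. The quantity $\zeta\bar H/\bar G$ read from $\sigma'$ differs from $\xi$ by $O(s_*^{-15}\ln^2N)=o(\eta)$. So (A3) holds, and $\rho(\mu^N_2)\ge\delta=N^{-1/2-15/d}$. ∎

## F Universality

*Proof of Theorem 1.* The claims on computability and on the number of states are immediate from the construction.

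**Mean field value.** In the limit $\bar G=0$, so $\rho(\mu_2)=0$. Positive and negative spins have equal mass and receive equal observations, so $S$ stays zero. Thus $J(\pi)=-b$ and $V=0$. A policy is optimal exactly when announcers of $b$ play $0$ with probability one at time $0$. Their observation at that time is the same in every finite system. Such a policy therefore has $b=0$ almost surely, and $J^N(\pi)=0$.

**Upper bound.** Fix a deterministic joint policy, and condition on the roles. Suppose $\rho(\mu^N_2)=0$, an event that does not involve the spins. Reversing all initial spins then preserves all observations and actions, and it reverses the final value of $m$. The initial spins are symmetric, so
$$
\mathbb E[m\mid\text{roles}]\le\mathbb P(\rho(\mu^N_2)>0\mid\text{roles}).
$$
If the right side is at most $1/2$, the conditional expected reward is at most zero. Otherwise it is at most $b$. By Proposition 4, $b\le q_{\nu(N)}+o(1)$ unless some role size lies outside $[N/(2g),2N/g]$. That event has probability $o(1)$, and $r\le1$. Hence $V^N\le q_{\nu(N)}+o(1)$.

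**Lower bound.** Use the rules of Proposition 5, followed by the flip rule with $L=N^\beta$. Apply Lemma 1 with $\ell=\tau-2$, $M_0=1/(2g)$ and $\delta=N^{-1/2-15/d}$. Before the first flip, $|S|\le N^{-1/2}\ln N=o(L\delta)$ w.h.p. The growth conditions of the lemma follow from (3). So w.h.p. all spins end positive, $m=1-o(1)$, and $r=q_{\nu(N)}+o(1)$. Since $r$ is bounded,
$$
q_{\nu(N)}-o(1)\le V^N_{N^\beta}\le V^N\le q_{\nu(N)}+o(1).\qquad∎
$$

## G Consequences for Mean Field Approximation

*Proof of Corollary 1.* If $L_N=N^{o(1)}$, Proposition 2 bounds the loss by $2CL_N^\tau/\sqrt N\to0$. Otherwise $L_N\ge N^\beta$ infinitely often, for some rational $\beta>0$. Choose $\tau$ with $\beta>1/(2\tau-4)$, and apply Theorem 1 with $q_n=1$. Along this subsequence the optimum over $\Pi_{L_N}$ tends to one, while every maximizer of $J$ earns zero. ∎

*Proof of Corollary 2.* Take $\tau=3$ and $\beta=1$. Given any computable rational sequence in $[0,1]$, insert $n$ equally spaced points between its $n$th and $(n+1)$st terms. The increments now vanish, and the lower and upper limits are unchanged. Since $\nu$ is a nondecreasing surjection, Theorem 1 gives a model whose values $V^N$ have the same limit points as the interpolated sequence.

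(a) Apply this to a computable sequence in $[0,1]$ that converges to the given number. The converse follows from Proposition 1.

(b) Apply it to the sequence $0,1,0,1,\dots$.

(c) Convergence means that $\forall l\ \exists N_0\ \forall N\ge N_0:\ |V^N-V|\le1/l$. The inequality is decidable by Proposition 1, so the problem is in $\Pi^0_3$.

For hardness, recall that finiteness of a computably enumerable set is $\Sigma^0_2$-complete (Soare, 1987). Every $\Pi^0_3$ set thus has the form $\{x:E_{x,l}\text{ is finite for all }l\}$ for a uniformly enumerable family $E_{x,l}$. Given $x$, put $q_n=2^{-l}$ for the least $l\le n$ such that $E_{x,l}$ gains an element at stage $n$. Put $q_n=0$ if there is no such $l$. Then $q_n\to0$ exactly when all $E_{x,l}$ are finite. The associated model is computable from $x$, and it satisfies $V^N\to V=0$ exactly in that case.

(d) Suppose that for every model with $V^N\to V$ there were a total computable function $l\mapsto N_0(l)$ as in (c). Convergence would then be equivalent to the existence of a program that halts on every $l$ and always returns a valid $N_0(l)$. This is a $\Sigma^0_3$ condition, and no $\Pi^0_3$-complete set is $\Sigma^0_3$. ∎
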